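# Strategy-proof and Envy-free House Allocation Beyond the Worst Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random assignment of $n$ objects to $n$ agents with strict preferences, under strategy-proofness and envy-freeness in the sense of stochastic dominance. Shende and Purohit proved that, for $n\ge3$, every such mechanism is inefficient at *some* profile with distinct first choices. Basteck and Ehlers showed that at *some* such profile an agent receives her first choice with probability at most $2/n$. We ask what happens at the other profiles.

We prove that the inefficiency is universal: for $n\ge3$, at *every* profile some agent receives her first choice with probability at most $191/192$. The bound $2/n$, however, is exceptional. For all sufficiently large $n$, we construct an anonymous and neutral mechanism that is exactly strategy-proof and envy-free on the full domain. At all but a fraction $2e^{-\sqrt n}$ of profiles, and of profiles with distinct first choices, it gives every agent her first choice with probability at least $n^{c-1}$ and an expected rank of at most $ne^{-c\sqrt{\ln n}}$. Here $c>0$ is a small absolute constant.

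## 1 Introduction

When dormitory rooms or school seats are distributed without payments, lotteries are the usual way to treat applicants fairly. A designer would like the lottery to reward honest reports, to leave no one preferring another's chances, and to give people objects they like. Random Serial Dictatorship is strategy-proof and ex-post efficient but creates envy. Probabilistic Serial is envy-free and ordinally efficient but can be manipulated (Bogomolnaia and Moulin, 2001).

Shende and Purohit (2020) asked how much efficiency survives when both strategy-proofness and envy-freeness are required. They call a profile *contention-free* if all first choices are distinct. For $n\ge3$, they prove that no such mechanism gives everyone her first choice at all contention-free profiles. They also characterize the neutral, strategy-proof *pairwise exchange* mechanisms. These are envy-free, and they never give an agent any object with probability above $2/n$. Expected ranks under them are therefore at least $n/4$.

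Basteck and Ehlers (2023) made the impossibility quantitative. Every strategy-proof and envy-free mechanism has a contention-free profile at which some agent receives her first choice with probability at most $2/n$. Their Random-Dictatorship-cum-Equal-Division mechanism attains this bound.

These results settle the worst contention-free profile but leave two questions open. Can such a mechanism be efficient at even one contention-free profile? Does the bound $2/n$ also govern typical profiles?

### 1.1 Our Contributions

The answer to both questions is no.

In Section 3, we strengthen the Shende–Purohit theorem from some contention-free profile to every one, with a loss that does not vanish as the market grows. For $n\ge3$, at every profile, some agent misses her first choice with probability at least $1/192$. In large markets, at almost all contention-free profiles, at least a quarter of the agents do. We assume neither anonymity nor neutrality.

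In Section 4, we introduce *panel mechanisms*, which are anonymous, neutral, strategy-proof and envy-free. For large $n$ and almost all profiles, contention-free or not, a mixture of two of them gives every agent her first choice with probability at least $n^{c-1}$ and expected rank $o(n)$. This exceeds the bound $2/n$ by a polynomial factor. To our knowledge, no strategy-proof and envy-free mechanism was previously known to have sublinear expected rank under uniformly random preferences.

Throughout, "almost all" refers to the uniform distribution on profiles. The construction needs very large $n$ and is an existence result, not a practical proposal.

### 1.2 Other Related Work

Nesterov (2017) proved that strategy-proofness, envy-freeness and ex-post efficiency are incompatible for $n\ge3$. Shende and Purohit (2020) have a result that holds at every profile, for three agents and neutral mechanisms: no assignment probability equals one. Basteck and Ehlers (2026) quantify unavoidable waste under weaker fairness requirements when agents have outside options. If envy is allowed, expected rank of order $\ln n$ is attainable under uniformly random preferences (Knuth, 1996).

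Our construction borrows three ideas. We describe allocations by greedy vectors of submodular functions (Edmonds, 1970), as Ashlagi and Shi (2016) do for ordinal mechanisms in large markets. We let one group's reports determine the terms offered to another, as in random sampling auctions (Goldberg et al., 2006). Finally, we absorb small incentive violations by mixing with a strictly truthful mechanism, following Nissim, Smorodinsky and Tennenholtz (2012).

## 2 Preliminaries

### 2.1 Model and Notation

There is a set $N$ of $n\ge3$ agents and a set $O$ of $n$ objects. A profile $\boldsymbol\succ=(\succ_i)_{i\in N}$ lists a strict ranking of $O$ for each agent, and all profiles are admissible. The best object has rank $1$. A set $S$ is a *top set* of a ranking if every object in $S$ is preferred to every object outside it.

A random assignment is a doubly stochastic matrix $P$. Its row $P_i$ is the lottery of agent $i$. A mechanism maps profiles to random assignments. For a vector $y$ indexed by objects, we write $y(S)=\sum_{a\in S}y_a$.

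### 2.2 Properties of Mechanisms

**Incentives.** A mechanism is *strategy-proof* if no agent can raise the probability of any of her true top sets by changing her report.

**Fairness.** It is *envy-free* if, at every profile, $P_i(S)\ge P_l(S)$ for all agents $i,l$ and all top sets $S$ of $\succ_i$.

**Symmetry.** It is *anonymous* if it commutes with renaming agents, and *neutral* if it commutes with renaming objects.

All four properties are preserved by mixing mechanisms with fixed weights. We repeatedly use the following standard observation.

**Lemma 1.** *Consider a strategy-proof and envy-free mechanism and two profiles that agree outside a group of agents. If $S$ is a top set of every group member at both profiles, then all members receive $S$ with one and the same probability at both profiles.*

*Proof.* Change the reports one at a time. Strategy-proofness, applied in both directions, preserves the probability of $S$ for the agent who moves. Envy-freeness equalizes it across the group at each step. ∎

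## 3 An Impossibility Result at Every Profile

**Theorem 1.** *Let $n\ge3$, and consider any strategy-proof and envy-free mechanism.*

*(a) At every profile, some agent receives her first choice with probability at most $191/192$.*

*(b) At all but a fraction $e^{-\Omega(n)}$ of contention-free profiles, at least $n/4$ agents receive their first choice with probability at most $143/144$.*

We first analyze a small configuration and then show that it can be reached from any contention-free profile.

Fix the mechanism. Let $I$ be a group of $g\in\{1,2\}$ agents, and call two other agents $2$ and $3$. Let $a$ be a set of $g$ objects, and let $b,c$ be two further objects. We write $ab$ for $a\cup\{b\}$, and similarly for other unions. The ranking $\langle a,c,b\rangle$ lists $a$ in a fixed order, then $c$, then $b$, and then the remaining objects in a fixed order.

Consider the following profiles, in which all other agents' reports are arbitrary and fixed.

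| Profile | Members of $I$ | Agent 2 | Agent 3 |
|---|---|---|---|
| A | $\langle a,b,c\rangle$ | $\langle b,a,c\rangle$ | $\langle c,a,b\rangle$ |
| B | $\langle a,b,c\rangle$ | $\langle a,b,c\rangle$ | $\langle c,a,b\rangle$ |
| C | $\langle a,c,b\rangle$ | $\langle a,b,c\rangle$ | $\langle c,a,b\rangle$ |
| D | $\langle a,c,b\rangle$ | $\langle b,a,c\rangle$ | $\langle c,a,b\rangle$ |
| E | $\langle a,c,b\rangle$ | $\langle a,b,c\rangle$ | $\langle a,c,b\rangle$ |
| F | $\langle a,c,b\rangle$ | $\langle b,a,c\rangle$ | $\langle a,c,b\rangle$ |

For $g=1$, these are the six profiles of Shende and Purohit with two agents interchanged in C–F. Their argument assumes efficiency at two profiles. The interchange lets us work from a single probability at a single profile.

**Lemma 2.** *If the members of $I$ receive $a$ with probability $1-\ell$ at Profile A, then $\ell\ge\frac1{12(g+2)}$.*

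*Proof.* Every comparison between profiles below uses Lemma 1. At all six profiles, each of the $g+2$ agents receives $abc$ with probability at least $1-\ell$.

**Profile B.** The members of $I$ and agent 2 share the top set $ab$ at A and B, so each receives it with probability at least $1-\ell$. At B their lotteries coincide, so each receives $b$ with probability at most $1/(g+1)$. Hence $P_2(a)\ge \frac g{g+1}-\ell$.

**Profile C.** These agents share the top set $a$ at B and C, so the same bound holds at C. The members of $I$ and agent 3 therefore receive at most $g+1-\frac g{g+1}+\ell$ units of $ac$ in total.

**Profile E.** This total is unchanged at E, since $I$ and agent 3 keep $ac$ as a top set. They receive at least $(g+1)(1-\ell)$ units of $abc$, and thus at least $\frac g{g+1}-(g+2)\ell$ units of $b$. All $g+2$ agents share the top set $a$, so $P_2(a)\le\frac g{g+2}$. For $g\in\{1,2\}$, it follows that
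$$P_2(ab)\le\frac g{g+2}+\frac1{g+1}+(g+2)\ell=\frac56+(g+2)\ell .$$

**Profile D.** The members of $I$ keep $a$ as a top set between A and D, so they still receive it with probability $1-\ell$.

**Profile F.** The members of $I$ and agent 3 share the top set $ac$ at D and F, so each receives it with probability at least $1-\ell$. Thus $P_2(c)\le(g+1)\ell$ and $P_2(ab)\ge1-(g+2)\ell$.

The value of $P_2(ab)$ is the same at E and F, which gives $2(g+2)\ell\ge1/6$. ∎

**Lemma 3.** *Suppose that, at some profile, $a$ is a top set of every member of $I$ and some member ranks $b$ immediately after $a$. Suppose also that agent 2 ranks $b$ first and $c$ second, and that agent 3 ranks $c$ first. Then $P_3(c)\le1-\frac1{48(g+2)}$.*

*Proof.* Write $P_3(c)=1-\varepsilon$. Change agent 3's report to $\langle c,a,b\rangle$, which preserves $P_3(c)$. Agent 2 does not envy agent 3, so $P_2(bc)\ge1-\varepsilon$. Since $P_2(c)\le\varepsilon$, we have $P_2(b)\ge1-2\varepsilon$.

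Next change agent 2's report to $\langle b,a,c\rangle$, which preserves $P_2(b)$. A member $i\in I$ with top set $ab$ does not envy agent 2, so $P_i(ab)\ge1-2\varepsilon$. Since $P_i(b)\le2\varepsilon$, we have $P_i(a)\ge1-4\varepsilon$.

Finally, change all reports in $I$ to $\langle a,b,c\rangle$. By Lemma 1, we reach Profile A with $\ell\le4\varepsilon$, and Lemma 2 applies. ∎

*Proof of Theorem 1(a).* If two agents share a first choice, one of them receives it with probability at most $1/2$. Otherwise, let $\rho(i)$ be the agent whose first choice is the second choice of $i$.

If $\rho(\rho(i))\ne i$ for some $i$, apply Lemma 3 with $I=\{i\}$ and with $\rho(i)$ and $\rho(\rho(i))$ as agents 2 and 3. Agent $\rho(\rho(i))$ receives her first choice with probability at most $143/144$.

In the remaining case, $\rho$ divides the agents into pairs. Take a pair $I=\{i,\rho(i)\}$, and let $a$ consist of their first choices. Let $l$ be the agent whose first choice is the third choice of $i$. Neither $l$ nor $\rho(l)$ belongs to $I$, so Lemma 3 applies with $g=2$ and with $l,\rho(l)$ as agents 2 and 3. ∎

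Part (b) follows by counting the agents covered by the first case, which we do in Appendix A.

A deterministic assignment is envy-free only if everyone receives her first choice. At a contention-free profile, this is also the only Pareto-optimal assignment. We obtain the following.

**Corollary 1.** *For $n\ge3$, a strategy-proof and envy-free mechanism never returns a deterministic assignment. At every contention-free profile, its realized assignment is Pareto-inefficient with probability at least $1/192$.*

## 4 Panel Mechanisms

The constant in Theorem 1 is much larger than $2/n$. We now show that no bound close to $2/n$ holds at most profiles.

**Theorem 2.** *There is an absolute constant $j_0$ with the following property. For all integers $j\ge j_0$, $k\ge2^j$ and $n\ge k^{800j}$, some anonymous, neutral, strategy-proof and envy-free mechanism satisfies*
$$P_i(S)\ge(1-2^{-j/2})\bigl(1-e^{-k|S|/n}\bigr)\quad\text{for every agent $i$ and every top set $S$ of $\succ_i$}$$
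*at all but a fraction $e^{-\sqrt n}$ of profiles, and at all but a fraction $e^{-\sqrt n}$ of contention-free profiles.*

**Corollary 2.** *There is $c>0$ such that, for all sufficiently large $n$, some anonymous, neutral, strategy-proof and envy-free mechanism has the following guarantee. At all but a fraction $2e^{-\sqrt n}$ of profiles, and of contention-free profiles, every agent receives her first choice with probability at least $n^{c-1}$ and has expected rank at most $ne^{-c\sqrt{\ln n}}$.*

We aim to give each agent her favorite among $k$ randomly drawn objects. These lotteries are nearly feasible at most profiles and far from feasible at others. We must therefore clear the market exactly in the first case and suspend trade in the second. Lemma 1 constrains both steps: the probability offered for a top set cannot respond to changes of report that keep this set on top. We clear the market with determinants, and we leave the decision to suspend each trade to agents who take no part in it.

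Fix $j,k,n$ as in Theorem 2, and put
$$K=k+6j,\qquad s=K^{70j},\qquad \eta=2^{-j/2}/2 .$$
All constants in $O(\cdot)$ are absolute, and numerical inequalities are asserted for sufficiently large $j_0$. As $j_0$ grows, $K\to\infty$ and $K/k\to1$ uniformly over the admissible parameters. In particular, $n\ge s^{10}$.

### 4.1 Set Function Representation

For a set function $F$ with $F(\emptyset)=0$ and an object $a\notin S$, write $\partial_aF(S)=F(S\cup\{a\})-F(S)$. The function is *submodular* if $\partial_a\partial_bF(S)\le0$ for all distinct $a,b\notin S$. Its *greedy vector* at a ranking $\succ$ is
$$x(F,\succ)_a=\partial_aF(\{b:b\succ a\}).$$
This vector is linear in $F$. We extend a function on subsets of $A\subseteq O$ to subsets of $O$ by $S\mapsto F(S\cap A)$, which pads its greedy vectors with zeros.

**Lemma 4** (Edmonds, 1970)**.** *For every top set $S$ of $\succ$, we have $x(F,\succ)(S)=F(S)$. If $F$ is submodular, then $x(F,\succ)(S)\le F(S)$ for every $S$.*

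*Proof.* The first sum telescopes. For the second, bound the coordinate of each $a\in S$ by $\partial_aF(\{b\in S:b\succ a\})$ and telescope again. ∎

It thus suffices to give all agents greedy vectors of one submodular function, and to give each agent the greedy vector of a submodular function that she cannot influence.

A *partial profile* $\omega$ is a profile with at most one report removed. A *completion* of $\omega$ is a full profile that contains it. For a function $f$ on rankings, let $u(f)$ be its mean under the uniform distribution, and let $\mu_\omega(f)=\frac1n\sum f(\succ_i)$, summed over the reports in $\omega$.

### 4.2 Panels and Target Trades

**Definition 1 (Panel).** A *panel* $\gamma$ is a sequence of $K$ distinct objects. Its positions are divided in a fixed way into a block $B$ of size $k$ and six blocks $Y_r^+,Y_r^-$ $(r=1,2,3)$ of size $j$. Let $A$ be the set of all its objects. The $r$-th *cell* of $\gamma$ is the set of rankings under which $Y_r^+$ consists of the best $j$ objects of $A$ and $Y_r^-$ consists of the worst $j$.

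Expectations over $\gamma$ are uniform over all panels. Call $S\subseteq A$ *blocked* if it is a top set of the restriction to $A$ of a ranking in one of the three cells, and *free* otherwise. Explicitly, $S$ is blocked if, for some $r$,
$$S\subseteq Y_r^+,\qquad\text{or}\qquad Y_r^+\subseteq S\subseteq A\setminus Y_r^-,\qquad\text{or}\qquad A\setminus Y_r^-\subseteq S. \tag{1}$$

Put $\beta(S)=|S\cap B|/k$ and $D(S)=\mathbf 1[S\cap B\ne\emptyset]-\beta(S)$. The greedy vector of $D$ exchanges a uniform share of $B$ for the best object in $B$. We modify $D$ so that agents in the cells do not trade.

Let $J(S)$ indicate that the middle condition of (1) holds for some $r$. Put $Y^\pm=\bigcup_rY_r^\pm$ and
$$\psi^+(S)=\beta(S)\,\mathbf 1[S\cap Y^+=\emptyset],\qquad \psi^-(S)=(1-\beta(S))\,\mathbf 1[Y^-\subseteq S].$$
The *target* of the panel is
$$G^0_\gamma=D(1-J)+\lambda^+\psi^++\lambda^-\psi^-,$$
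with the coefficients supplied by the next lemma. Both lemmas in this subsection are proved in Appendix B.

**Lemma 5.** *There are coefficients $\lambda^\pm=O(j2^{-j})$, depending only on $j$ and $k$, such that the greedy vector of $G_\gamma^0$ has mean zero under a uniformly random ranking. Moreover, $G^0_\gamma$ vanishes on blocked sets and $|G^0_\gamma|\le2$.*

The average target is almost submodular, whichever panels are suspended.

**Lemma 6.** *For arbitrary weights $\chi_\gamma\in[0,1]$, the function $H^0=\mathbb E_\gamma[\chi_\gamma G^0_\gamma]$ satisfies*
$$\partial_a\partial_bH^0\le\frac{O(j^32^{-j})}{n(n-1)},\qquad \partial_aH^0\ge-\frac{1+O(j^22^{-j})}n .$$
*If all weights equal one, then $|S|/n+H^0(S)\ge(1-O(j2^{-j}))\,\pi(S)$, where $\pi(S)=\Pr_\gamma[S\cap B\ne\emptyset]$.*

### 4.3 Clearing and Inspection

The target trades balance only in expectation. The following proposition, proved in Appendix C, makes them balance at every profile.

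**Proposition 1.** *There is a family of at most $n^{2K}$ functions from rankings to $[-1,1]$, called tests and including the constant $1$, and there are set functions $G_\gamma(\cdot\,;\boldsymbol\succ)$ on $A$, with the following properties.*

1. *Balance: $G_\gamma(\cdot\,;\boldsymbol\succ)$ vanishes on blocked sets, and $\sum_ix(G_\gamma(\cdot\,;\boldsymbol\succ),\succ_i)=0$.*
2. *Invariance: $G_\gamma(T;\boldsymbol\succ)$ does not change when an agent switches between two reports whose restrictions to $A$ both have $T$ as a top set.*
3. *Accuracy: $|G_\gamma(T;\boldsymbol\succ)-G^0_\gamma(T)|\le K^{13}$ always. The bound improves to $K^{-3}$ if the profile is regular, meaning that $|\mu_{\boldsymbol\succ}(f)-u(f)|\le K^{-30}$ for every test $f$.*

*The construction commutes with renaming agents and objects.*

We cannot simply suspend trade at irregular profiles, because that would destroy invariance. Each panel instead inspects only the reports in its own cells.

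**Definition 2 (Acceptance).** A cell $C$ *accepts* a partial profile $\omega$ if
$$|\mu_\omega(f\mathbf 1_Z)-u(f\mathbf 1_Z)|\le s^{-2}$$
for every test $f$ and every set $Z$ obtained from $C$ by removing at most $s$ cells of arbitrary panels. Let $\chi_\gamma(\omega)=1$ if all three cells of $\gamma$ accept $\omega$, and $\chi_\gamma(\omega)=0$ otherwise.

One panel can be misled, but many cannot be misled together. We use three cells so that this remains true after conditioning on two positions of the panel.

**Lemma 7.** *Fix the objects at zero, one or two positions of a random panel. If $\chi_\gamma(\omega)=1$ with conditional probability at least $K^{-16}$, then every completion of $\omega$ is regular.*

*Proof.* We can choose $s$ panels with the prescribed entries that satisfy $\chi_\gamma(\omega)=1$ and share only the fixed objects. Indeed, given fewer than $s$ such panels, a random panel reuses one of their other objects with conditional probability at most $sK^2/(n-2)<K^{-16}$.

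Choose $r$ such that $Y_r^+\cup Y_r^-$ contains no fixed position. Let $C_1,\dots,C_s$ be the $r$-th cells of the chosen panels, and let $U$ be their union.

Generate a uniform ranking from independent uniform scores in $[0,1]$, and put $h=K^{-31}$. Except with probability at most $4h$, the fixed objects have scores in $[h,1-h]$. Given such scores, the events $C_1,\dots,C_s$ are independent. Each occurs if its block $Y_r^+$ scores above $1-h$, its block $Y_r^-$ scores below $h$, and its other objects score in between. Each therefore has probability at least $h^{2j}(1-2h)^K\ge h^{2j}/2$. Hence
$$1-u(\mathbf 1_U)\le4h+\exp(-sh^{2j}/2)\le5h .$$

Partition $U$ into the sets $C_m\setminus(C_1\cup\dots\cup C_{m-1})$. Acceptance gives $|\mu_\omega(f\mathbf 1_U)-u(f\mathbf 1_U)|\le1/s\le h$ for every test $f$. Taking $f=1$, at least $(1-6h)n$ reports of $\omega$ lie in $U$. Any completion $\boldsymbol\succ$ has at most $6hn$ other reports, so
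$$|\mu_{\boldsymbol\succ}(f)-u(f)|\le h+6h+5h\le K^{-30}.\qquad∎$$

### 4.4 Fairness and Incentives

Let $v[m]=\frac{n-m}{2n(n-1)^2}$, and consider the pairwise exchange mechanism of Shende and Purohit given by
$$R_{i,a}=\frac1n+\sum_{l\ne i}\bigl(v[\operatorname{rank}(\succ_i,a)]-v[\operatorname{rank}(\succ_l,a)]\bigr).$$
Its rows and columns sum to one, and its entries are at least $1/(2n)$.

**Definition 3 (Panel Mechanism).** At the profile $\boldsymbol\succ$, let $H^{\boldsymbol\succ}=\mathbb E_\gamma[\chi_\gamma(\boldsymbol\succ)\,G_\gamma(\cdot\,;\boldsymbol\succ)]$. The *panel mechanism* assigns
$$P_{i,a}=(1-\eta)\Bigl(\frac1n+x(H^{\boldsymbol\succ},\succ_i)_a\Bigr)+\eta R_{i,a}.$$

The next estimate holds at all profiles, regular or not.

**Lemma 8.** *Let $\omega$ be a partial profile. For each panel $\gamma$ and each $T\subseteq A$, let $\widetilde G_\gamma(T)$ equal $G_\gamma(T;\boldsymbol\succ)$ for some completion $\boldsymbol\succ$ of $\omega$, which may depend on $\gamma$ and $T$. Then $\widetilde H=\mathbb E_\gamma[\chi_\gamma(\omega)\widetilde G_\gamma]$ satisfies*
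$$\partial_a\partial_b\widetilde H\le\frac\eta{2n(n-1)},\qquad\partial_a\widetilde H\ge-\frac{1+\eta/2}n .$$

*Proof.* Put $\varepsilon_\gamma=\chi_\gamma(\omega)\max_T|\widetilde G_\gamma(T)-G_\gamma^0(T)|$, and condition on the objects at one or two positions. If all completions of $\omega$ are regular, then $\varepsilon_\gamma\le K^{-3}$. Otherwise, Lemma 7 and accuracy bound the conditional mean of $\varepsilon_\gamma$ by $K^{-16}K^{13}$. In both cases this mean is at most $K^{-3}$.

Let $H^0=\mathbb E_\gamma[\chi_\gamma(\omega)G^0_\gamma]$. Only panels containing both $a$ and $b$ contribute to a second difference, and each placement of these objects has probability $1/(n(n-1))$. Summing over placements, and arguing likewise for first differences, gives
$$|\partial_a\partial_b(\widetilde H-H^0)|\le\frac{4K^2K^{-3}}{n(n-1)},\qquad|\partial_a(\widetilde H-H^0)|\le\frac{2K\cdot K^{-3}}n .$$
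The result follows from Lemma 6, since $K\ge2^j$ and $O(j^32^{-j})\le\eta/2$. ∎

**Proposition 2.** *The panel mechanism is feasible, anonymous, neutral, envy-free and strategy-proof.*

*Proof.* Anonymity and neutrality follow from the symmetry of the construction.

*Feasibility.* Rows sum to one because $H^{\boldsymbol\succ}(O)=0$, and columns sum to one by balance. Lemma 8 with $\omega=\boldsymbol\succ$ gives $P_{i,a}\ge-(1-\eta)\frac{\eta}{2n}+\frac\eta{2n}\ge0$.

*Envy-freeness.* Let $V(S)=v[1]+\dots+v[|S|]$. Its greedy vector has coordinates $v[\operatorname{rank}(\succ,a)]$, and $\partial_a\partial_bV=-\frac1{2n(n-1)^2}$. Including the zero term $l=i$ in the definition of $R$, we see that every $P_i$ is the greedy vector at $\succ_i$ of the same function
$$(1-\eta)H^{\boldsymbol\succ}+\eta nV+(\text{an additive function}).$$
This function is submodular by Lemma 8, so Lemma 4 gives envy-freeness.

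*Strategy-proofness.* Fix an agent $i$ and the other reports $\omega$. Define $\widetilde G_\gamma(T)$ by completing $\omega$ with any report whose restriction to $A$ has $T$ as a top set. By invariance, the choice does not matter. Let $\widetilde H$ be as in Lemma 8.

Take any completion $\boldsymbol\succ$ and any top set $S$ of $\succ_i$. We compare $H^{\boldsymbol\succ}(S)$ with $\widetilde H(S)$ panel by panel. If $S\cap A$ is blocked, both contributions vanish. If it is free, then $\succ_i$ lies in no cell of $\gamma$, so $\chi_\gamma(\boldsymbol\succ)=\chi_\gamma(\omega)$ and the contributions again agree.

A greedy vector uses only the values at top sets. Hence, whatever agent $i$ reports, $P_i$ is the greedy vector at her report of
$$(1-\eta)\widetilde H+\eta(n-1)V+(\text{an additive function determined by }\omega).$$
This function depends only on $\omega$ and is submodular by Lemma 8. Lemma 4 gives strategy-proofness. ∎

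### 4.5 Efficiency in Panel Mechanisms

*Proof of Theorem 2.* By Proposition 2, only the guarantee remains to be shown.

There are at most $3n^K$ cells, so Definition 2 imposes $\exp(O(sK\ln n))=\exp(O(n^{1/5}\ln n))$ conditions in total. At a uniformly random profile, Hoeffding's inequality bounds the failure probability of each by $2\exp(-ns^{-4}/2)\le2\exp(-n^{3/5}/2)$. Thus all cells accept except with probability at most $e^{-\sqrt n}$.

The same bound holds for a uniformly random contention-free profile. Conditional on the first choices, the reports are independent. Since each object is a first choice exactly once, the average of their distributions is uniform.

Suppose that all cells accept. By Lemma 7, the profile is regular. Panels disjoint from $S$ contribute no error at $S$, and $\Pr[S\cap A\ne\emptyset]\le2\pi(S)$ because $6j\le k$. Accuracy and Lemma 6 give, for every top set $S$ of $\succ_i$,
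$$P_i(S)\ge(1-\eta)\Bigl(\frac{|S|}n+H^{\boldsymbol\succ}(S)\Bigr)\ge(1-\eta)\bigl(1-O(j2^{-j})-2K^{-3}\bigr)\pi(S)\ge(1-2\eta)\pi(S).$$
Finally, $\pi(S)\ge1-(1-|S|/n)^k\ge1-e^{-k|S|/n}$. ∎

*Proof of Corollary 2.* Take $j_0$ to be an integer and put $c_0=1/(800j_0)$. With $j=j_0$ and $k=\lfloor n^{c_0}\rfloor$, Theorem 2 gives first-choice probability $\Omega(n^{c_0-1})$. With $j=\lfloor\sqrt{(\log_2n)/800}\rfloor$ and $k=2^j$, it gives expected rank at most
$$\sum_{m=0}^{n-1}\bigl(2^{-j/2}+e^{-km/n}\bigr)\le2^{-j/2}n+\frac nk+1=ne^{-\Omega(\sqrt{\ln n})}.$$
Mix the two mechanisms, with weight $n^{-c_0/2}$ on the first. Outside the two exceptional sets, both claimed bounds hold for a sufficiently small $c>0$. ∎

## 5 Conclusion

With three or more agents, strategy-proofness and envy-freeness exclude efficiency at every contention-free profile. In large markets with uniformly random preferences, they nevertheless permit sublinear expected rank and first-choice probabilities polynomially above $2/n$.

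Our bounds do not match. For large $n$, the best first-choice probability that can be guaranteed to all agents at almost all contention-free profiles lies between $n^{c-1}$ and $143/144$. We do not know whether a positive constant is attainable, or whether sublinear rank is attainable under substantially correlated preferences.

## References

- Ashlagi, I. and P. Shi (2016). Optimal allocation without money: an engineering approach. *Management Science* 62.
- Basteck, C. and L. Ehlers (2023). Strategy-proof and envy-free random assignment. *Journal of Economic Theory* 209, 105618.
- Basteck, C. and L. Ehlers (2026). Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.
- Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
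- Goldberg, A., J. Hartline, A. Karlin, M. Saks and A. Wright (2006). Competitive auctions. *Games and Economic Behavior* 55.
- Knuth, D. (1996). An exact analysis of stable allocation. *Journal of Algorithms* 20.
- Nesterov, A. (2017). Fairness and efficiency in strategy-proof object allocation mechanisms. *Journal of Economic Theory* 170.
- Nissim, K., R. Smorodinsky and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*.
- Shende, P. and M. Purohit (2020). Strategy-proof and envy-free mechanisms for house allocation. arXiv:2010.16384. Revised version in *Journal of Economic Theory* (2023), 105712.

## Appendix A: Proof of Theorem 1(b)

At a uniformly random contention-free profile, the values $\rho(i)$ are independent and uniform on $N\setminus\{i\}$. Fix an agent $q$. Let $Z_q$ count the pairs $(i,l)$ such that $i,l,q$ are distinct, $\rho(i)=l$ and $\rho(l)=q$. If $Z_q>0$, Lemma 3 bounds the first-choice probability of $q$ by $143/144$.

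We have $\mathbb EZ_q=(n-2)/(n-1)$. Two pairs can occur together only if they coincide, share just their second entry, or are disjoint. Each case contributes at most $1$ to $\mathbb EZ_q^2$. By Cauchy–Schwarz, $\Pr[Z_q>0]\ge(\mathbb EZ_q)^2/3=1/3-o(1)$.

Changing one value $\rho(i)$ changes the number of agents with $Z_q>0$ by at most two. By McDiarmid's bounded differences inequality, this number is below $n/4$ with probability $e^{-\Omega(n)}$. ∎

## Appendix B: Proofs from Section 4.2

*Proof of Lemma 5.* In the first and third cases of (1) we have $D=0$, and in the second we have $J=1$. Every nonempty blocked set meets $Y^+$, and every blocked set other than $A$ omits an object of $Y^-$. Thus $D(1-J)$ and $\psi^\pm$ vanish on blocked sets.

The mean greedy vector of $D$ is zero by symmetry. Those of $DJ$, $\psi^+$ and $\psi^-$ have total zero and are constant on each of $B$, $Y^+$ and $Y^-$. It therefore suffices to cancel the totals on $Y^+$ and $Y^-$.

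A given object of $B$ precedes all of $Y^+$ with probability $1/(3j+1)$. So the mean greedy vector of $\psi^+$ has total $1/(3j+1)$ on $B$, zero on $Y^-$, and $-1/(3j+1)$ on $Y^+$. Similarly, that of $\psi^-$ has total zero on $Y^+$ and $1/(3j+1)$ on $Y^-$.

For $DJ$, a coordinate in $Y_r^+\cup Y_r^-$ can be nonzero only if all of $Y_r^+$ precedes all of $Y_r^-$. Even then, only the last object of $Y_r^+$ and the first of $Y_r^-$ contribute, each at most one in absolute value. The two mean totals are thus at most $3/\binom{2j}j\le3\cdot2^{-j}$ in absolute value. They are cancelled by coefficients with $|\lambda^\pm|\le3(3j+1)2^{-j}$, which also gives $|G_\gamma^0|\le2$. ∎

*Proof of Lemma 6.* Fix $S\subseteq O$, and condition on the positions of at most two objects outside $S$. The remaining panel entries are sampled without replacement. Independent draws would be distinct with probability at least $1/2$, since $n-2\ge K^2$. Any nonnegative expectation is therefore at most twice its value under independent draws. Let $t$ be the probability that one such draw lies in $S$.

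Call $r$ *live* if $S$ contains every unfixed object of $Y_r^+$ and no object of $Y_r^-$. A fixed object in $Y_r^+\cup Y_r^-$ can affect $J$ only if $r$ is live.

*Second differences.* Since the weights lie in $[0,1]$, it suffices to sum the expected positive part of $\partial_a\partial_bG^0_\gamma(S)$ over all placements of $a,b$, and then divide by $n(n-1)$. For $D(1-J)$ there are three cases.

1. Both objects are in $B$. The second difference is $-(1-J(S))\mathbf 1[S\cap B=\emptyset]\le0$.
2. One is in $B$ and the other is in $Y_r^+\cup Y_r^-$. The absolute value is at most $(\mathbf 1[S\cap B=\emptyset]+1/k)\,\mathbf 1[r\text{ is live}]$. Its expectation is at most
$$2\bigl((1-t)^{k-1}+1/k\bigr)(t(1-t))^{j-1}=O(4^{-j}/k),$$
because $t(1-t)^{k-1}\le1/k$. There are $12jk$ such placements.
3. Both are outside $B$, with $b\in Y_r^+\cup Y_r^-$. The absolute value is at most $2\cdot\mathbf 1[r\text{ is live}]$, whose expectation is at most $4(t(1-t))^{j-2}=O(4^{-j})$. There are at most $36j^2$ such placements.

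In these three cases, the second differences of $\psi^\pm$ are at most $0$, $1/k$ and $1$ in absolute value, respectively. Including the coefficients $\lambda^\pm$, the total is $O(j^32^{-j})$.

*First differences.* Put $\Lambda=|\lambda^+|+|\lambda^-|$. If $a\in B$, then $\partial_aG_\gamma^0\ge-(1+\Lambda)/k$. If $a\in Y_r^+\cup Y_r^-$, then $|\partial_aG^0_\gamma|\le\mathbf 1[r\text{ is live}]+\Lambda$, which has expectation $O(j2^{-j})$. Sum the negative parts over the $K$ positions and divide by $n$.

*Values.* Fix no positions, so that $t=|S|/n$. Then $\mathbb ED(S)=\pi(S)-t$ and $\pi(S)\ge1-(1-t)^k\ge t$. Moreover,
$$\mathbb E[D(S)J(S)]\le2\bigl(1-(1-t)^k\bigr)\cdot3\cdot4^{-j}\le6\cdot4^{-j}\pi(S),\qquad0\le\mathbb E\psi^\pm(S)\le t .$$
These estimates give the last assertion. ∎

## Appendix C: Proof of Proposition 1

Fix a panel and restrict all rankings to $A$. Let $X$ be the space of vectors in $\mathbb R^A$ with coordinate sum zero, equipped with the Euclidean norm. Operators below act on $X$ and are written in any orthonormal basis.

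For a nonempty proper subset $S$ of $A$, put $z_S(\succ)=0$ unless $S$ is a top set of $\succ$. If it is, put $z_S(\succ)=\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$, where $a$ is the worst object in $S$ and $b$ is the best object outside it. Whenever $F(\emptyset)=F(A)=0$,
$$x(F,\succ)=\sum_SF(S)z_S(\succ). \tag{2}$$

Let $d_S=\mu_{\boldsymbol\succ}(z_S)$ and $d_S^0=u(z_S)$. Each of $\sum_S\|z_S(\succ)\|$, $\sum_S\|d_S\|$ and $\sum_S\|d^0_S\|$ is at most $2K$. By (2) and Lemma 5,
$$\sum_SG_\gamma^0(S)d^0_S=0. \tag{3}$$

Let $\mathcal L$ be the family of free six-element sets, and put $p=1/\binom K6$. For a free set $S$, let $\mathcal L_S$ consist of the members of $\mathcal L$ that equal $S$ or are incomparable with $S$ under inclusion. A ranking has at most one top set in $\mathcal L_S\cup\{S\}$. If $S\in\mathcal L$, then $\mathcal L_S=\mathcal L$.

We first show that the sets in $\mathcal L_S$ can offset demand in any direction.

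**Lemma 9.** *For every free $S$, there are vectors $\theta_T^S\in X$, indexed by $T\in\mathcal L_S$ and determined by the family $\mathcal L_S$, such that $\|\theta^S_T\|\le K^5$ and $\sum_{T\in\mathcal L_S}d_T^0(\theta_T^S)^\top=\mathrm{Id}$.*

*Proof.* Put $\xi_T=\mathbf 1_T-\frac6K\mathbf 1_A$. By symmetry, $d_T^0=p\kappa\xi_T$, where $\kappa=\frac K{6(K-6)}\ge\frac16$. Let $Q=p\sum_{T\in\mathcal L_S}\xi_T\xi_T^\top$. Fix $y\in X$ and define $\tau\ge0$ by
$$\tau^2=K^2\langle y,Qy\rangle=K^2p\sum_{T\in\mathcal L_S}y(T)^2 .$$

If $S$ is a singleton, let $e$ be its element. Otherwise, choose $e\in A\setminus S$ and distinct $a_1,a_2\in S$. Given distinct $b,b'\in A\setminus\{e\}$, consider the following five-element sets $U$.

- If $S=\{e\}$, take all five-element subsets of $B\setminus\{e,b,b'\}$.
- Otherwise, take $e$ together with any four elements of $B\setminus\{e,b,b',a_1,a_2\}$.

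The sets $U\cup\{b\}$ and $U\cup\{b'\}$ are all distinct and incomparable with $S$. They are free, because they meet $B$ and $j\ge6$. There are at least $\binom{k-5}4\ge1/(pK^2)$ choices of $U$. For one of them, therefore, both $|y(U\cup\{b\})|$ and $|y(U\cup\{b'\})|$ are at most $\tau$.

It follows that $|y_b-y_{b'}|\le2\tau$ for all $b,b'\ne e$, and that $|y(T)|=|y(A\setminus T)|\le\tau$ for some six-element set $T$. One of $T$ and $A\setminus T$ omits $e$. Comparing with the average of $y$ on that set gives $|y_b|\le3\tau$ for all $b\ne e$. Since $y(A)=0$, we obtain $\|y\|\le6K\tau$.

All eigenvalues of $Q$ are thus at least $1/(36K^4)$. The vectors $\theta_T^S=\kappa^{-1}Q^{-1}\xi_T$ have the required properties. ∎

We set $\theta^S_T=0$ for $T\notin\mathcal L_S$.

**A balanced trade for each free set.** Let $w_T=1/2$ if $T\in\mathcal L$ and $\|d_T-d_T^0\|>pK^{-21}$, and let $w_T=1$ otherwise. For a free set $S$, let $\sigma^S=1$ if each $T\in\mathcal L_S$ is a top set of at most $2pn$ agents, and let $\sigma^S=0$ otherwise. Put
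$$W^S=\prod_{T\in\mathcal L_S}w_T,\qquad M^S=\sum_{T\in\mathcal L_S}\frac{d_T}{w_T}(\theta_T^S)^\top .$$
Define
$$g^S(T)=\frac{\sigma^SW^S}{w_T}\det\begin{pmatrix}M^S&d_S/w_S\\(\theta^S_T)^\top&\mathbf 1[T=S]\end{pmatrix}. \tag{4}$$
This vanishes unless $T\in\mathcal L_S\cup\{S\}$. The determinant equals
$$\mathbf 1[T=S]\det M^S-\langle\theta_T^S,\operatorname{adj}(M^S)\,d_S/w_S\rangle .$$
Consequently,
$$\sum_Tg^S(T)d_T=\sigma^SW^S\bigl(\det(M^S)\,\mathrm{Id}-M^S\operatorname{adj}(M^S)\bigr)\frac{d_S}{w_S}=0. \tag{5}$$

**Invariance.** Suppose that an agent changes her report while keeping $T\in\mathcal L_S\cup\{S\}$ as a top set. Neither report has another top set in this family. Among the vectors and weights indexed by the family, only $d_T$ and $w_T$ can change. In particular, $\sigma^S$ and $W^S/w_T$ stay fixed. A change in $d_T/w_T$ adds multiples of the last row in (4) to the other rows. Hence $g^S(T)$ is unchanged.

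**A bound at every profile.** Suppose that $\sigma^S=1$. By Lemma 9,
$$E:=M^S-\mathrm{Id}=\sum_{T\in\mathcal L_S}(d_T/w_T-d_T^0)(\theta_T^S)^\top .$$
Let $\|E\|_*$ be the nuclear norm, the sum of the singular values of $E$. Since $|\mathcal L|\le1/p$, the terms with $w_T=1$ contribute at most $K^{-16}$ in total. Since $\|d_T\|\le4p$ and $\|d^0_T\|\le2p$, each term with $w_T=1/2$ contributes at most $10pK^5\le\ln2$. Thus $\exp\|E\|_*\le2/W^S$.

Each singular value of $\mathrm{Id}+E$ is at most one plus the corresponding singular value of $E$. So both $|\det M^S|$ and the operator norm of $\operatorname{adj}(M^S)$ are at most $\exp\|E\|_*$. At every profile, therefore,
$$|g^S(T)|\le4\cdot\mathbf 1[T=S]+8K^5\|d_S\|. \tag{6}$$

**Combining the trades.** From now on, sums over $S$ range over free sets. For each free $T$, put
$$\alpha(T)=G_\gamma^0(T)+\sum_{S\notin\mathcal L}G_\gamma^0(S)\langle\theta_T^S,d_S^0\rangle .$$
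These coefficients do not depend on the profile. They satisfy $|\alpha|\le5K^6$, and $\alpha=G_\gamma^0$ outside $\mathcal L$. By Lemma 9 and (3), $\sum_{T\in\mathcal L}\alpha(T)d^0_T=0$. Since $\theta_T^S$ is the same for all $S\in\mathcal L$, it follows that
$$\alpha(T)-\sum_S\alpha(S)\langle\theta^S_T,d_S^0\rangle=G^0_\gamma(T)\qquad\text{for every free }T. \tag{7}$$

Define
$$G_\gamma(T;\boldsymbol\succ)=\sum_S\alpha(S)g^S(T).$$
This function vanishes on blocked sets and inherits invariance from the $g^S$. It is balanced by (2) and (5). By (6), its absolute value is $O(K^{12})$, which gives the first accuracy bound.

**Tests and regular profiles.** The tests are the constant $1$ and, for every panel and every $T\in\mathcal L$, the following functions:

- the indicator that $T$ is a top set of the ranking restricted to $A$;
- the $K$ coordinates of $z_T$;
- the function $f_T=K^{-13}\sum_S\alpha(S)\langle\theta_T^S,z_S\rangle$, which satisfies $|f_T|\le10/K$.

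There are at most $1+n^KK^6(K+2)\le n^{2K}$ tests.

At a regular profile, all $\sigma^S$ and $w_T$ equal one, because $p\ge K^{-6}$. Then $\|M^S-\mathrm{Id}\|_*\le K^{-16}$, so $\det M^S=1+O(K^{-16})$ and $\operatorname{adj}(M^S)=\mathrm{Id}+O(K^{-16})$ in operator norm. Hence
$$g^S(T)=\mathbf 1[T=S]-\langle\theta_T^S,d_S\rangle+O(K^{-16})\bigl(\mathbf 1[T=S]+K^5\|d_S\|\bigr).$$
Multiply by $\alpha(S)$, sum over $S$, and apply (7). With $f_T=0$ for $T\notin\mathcal L$, we obtain
$$G_\gamma(T;\boldsymbol\succ)=G_\gamma^0(T)-K^{13}\bigl(\mu_{\boldsymbol\succ}(f_T)-u(f_T)\bigr)+O(K^{-4}).$$
The error is at most $K^{-17}+O(K^{-4})\le K^{-3}$, which is the second accuracy bound.

Finally, the tests and the functions $G_\gamma$ are defined using only positions in panels and the multiset of reports. The construction therefore commutes with renaming agents and objects. ∎
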